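# Learning Halfspaces from a Crowd That Is Mostly Wrong: Breaking the One-Half Noise Barrier via Pairwise Comparisons

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study distribution-independent learning of halfspaces from labels and pairwise comparisons when the whole crowd shares the same mistakes. Each example carries one hidden score that determines all consensus answers about it, so repeating a query cannot expose a corruption. We assume that the true score is the most likely one by a gap $\gamma$, at some finite resolution. This allows 99% of the scores to be corrupted in an instance-dependent way, and most labels and comparisons to be wrong. For every constant $\gamma>0$, we give a polynomial-time algorithm that learns the target to any error $\epsilon$ without consulting an expert. It makes $\tilde O(\log(1/\epsilon))$ queries, and with high probability its classifier may abstain but never errs. It also yields a polylogarithmic mistake bound on any fixed sequence of instances. The exponent of the polynomial is $\tilde O(1/\gamma)$, and we prove that statistical query algorithms need exponent $\Omega(1/\gamma)$.

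**Keywords:** PAC learning, pairwise comparisons, crowdsourcing, Massart noise, calibration

## 1 Introduction

Halfspaces are the standard test of how much noise an efficient learner can tolerate. Under any instance distribution, they are learnable in polynomial time when every label is flipped with the same probability $\eta<1/2$ [Blum et al., 1996]. Under Massart noise, the flip probability depends on the instance and is at most $\eta$. Error $\eta+\epsilon$ is then achievable [Diakonikolas et al., 2019]. Substantially smaller error is hard for statistical query algorithms [Nasser and Tiegel, 2022] and under a cryptographic assumption [Diakonikolas et al., 2022]. At $\eta=1/2$, the labels may carry no information.

Zeng and Shen [2020] obtained error $\epsilon$ under any distribution by asking a crowd for labels and pairwise comparisons. They use polylogarithmically many labels and $\tilde O(d/\epsilon)$ comparisons. Their analysis needs the majority answer to every query to be correct, and they leave incorrect majorities for future work.

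Majorities do fail, because many errors originate in the example and not in the worker. A badly taken scan misleads every doctor who reads it, and it does so in every comparison in which it appears. This leads to our first question: *do comparisons help when they repeat the mistakes of the labels?*

Known remedies for an unreliable majority rely on trusted experts [Awasthi et al., 2017; Zeng and Shen, 2023]. Even with numerical responses, distribution-independent algorithms for instance-dependent corruption stop at rate $1/2$ [Diakonikolas et al., 2021a; Chen et al., 2021]. Our second question is therefore: *can a halfspace be learned efficiently, under any distribution and without experts, when most examples are corrupted?*

We show that both answers are yes, provided the true score is the *mode* of the perceived score. To our knowledge, this is new even if the scores are disclosed numerically.

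**Table 1:** Polynomial-time learners, for inputs of bounded bit length and constant noise parameters.

| Work | Feedback | Noise rate | Noise is drawn | Error |
|---|---|---|---|---|
| Diakonikolas et al. [2019] | labels | $\eta<1/2$ | per example | $\eta+\epsilon$ |
| Zeng and Shen [2020] | labels, comparisons | $<1/2$ | at every query | $\epsilon$ |
| Hopkins et al. [2020] | labels, comparisons | $<1/2$ | per label and per pair | $\epsilon$ |
| Diakonikolas et al. [2021a] | numerical scores | $<1/2$ | per example | $\epsilon$ |
| This paper | labels, comparisons | any constant $<1$, under Assumption 2 | per example | $\epsilon$ |

### 1.1 Summary of our contributions

The main result is Theorem 1. Theorem 8 extends it to arbitrary fixed sequences, and Theorem 9 is the lower bound. The algorithm has three components.

1) **Forecasting ranks.** Before comparing an example with a sorted set of pivots, we forecast where it will land. Examples are grouped by a short sketch of the forecast. Within each group, the sketch remains accurate after reweighting by nonnegative low-degree polynomials.

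2) **Exposing the mode.** For any partition of the score range into $n$ intervals, a polynomial of degree $\tilde O(n)$ concentrates the weight on three nearby intervals. The degree does not depend on their lengths. This forces an accurate sketch to have a peak higher than corruption can produce. The peak then locates the true scores of almost the entire group. This is the main new argument.

3) **Certifying labels.** From the estimated ranks we construct ellipsoids on which the target has constant sign. We then repeat on the uncovered instances.

**Roadmap.** Section 2 reviews related work, and Section 3 defines the model. Section 4 presents the algorithm and its guarantees. Section 5 concludes. The appendices contain all proofs.

## 2 Related Works

**Learning with comparisons.** Kane et al. [2017] showed that noiseless comparisons reduce the query complexity to $\tilde O(\log(1/\epsilon))$ for halfspaces on instances of bounded bit length. Without a restriction of this kind, $\Omega(1/\epsilon)$ queries are needed already in $\mathbb R^3$. Our third phase is an approximate version of their inference from differences of sorted points, and our outer loop follows theirs. Xu et al. [2017] and Hopkins et al. [2020] treat noisy comparisons that are correct more often than not.

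**Learning from the crowd.** Awasthi et al. [2017] and Zeng and Shen [2020, 2023] reduce crowdsourced learning to noise-free learning for general hypothesis classes. Such a reduction is unlikely in our model, because for general classes the model contains learning parity with noise.

**Regression with a majority of outliers.** List-decodable regression [Karmalkar et al., 2019; Raghavendra and Yau, 2020] requires anti-concentration of the instances. Diakonikolas et al. [2021b] proved a statistical query lower bound for it by matching moments conditionally on the response. Theorem 9 follows that strategy with a different construction. Diakonikolas et al. [2023] allow general instance distributions, but need additive corruptions that are independent of the instance. Identifying a linear model through its conditional mode goes back to Lee [1989].

**Techniques.** Our forecaster draws on calibration and defensive forecasting [Foster and Vohra, 1998; Vovk et al., 2005] and their multi-group forms [Hébert-Johnson et al., 2018; Dwork et al., 2021; Gupta et al., 2022]. Its potential and weights come from linear bandits [Abbasi-Yadkori et al., 2011; He et al., 2022]. Combining rational tests and then clearing denominators is an idea of Beigel et al. [1995].

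## 3 Preliminaries

The target is $h^*(x)=\operatorname{sign}f(x)$, where $f(x)=w^*\cdot x$. An *example* is a pair $(x,s)\in\mathcal X\times\mathbb R$ drawn independently from a distribution $\mathcal D$. The learner sees the instance $x$ but not the perceived *score* $s$. The marginal $\mathcal D_X$ is arbitrary.

**Learning from the crowd.** The consensus label of $(x,s)$ is $+1$ if $s\ge0$ and $-1$ otherwise. The consensus comparison of $(x,s)$ with $(x',s')$ says whether $s\ge s'$, so asking in both orders detects a tie. The oracles $\mathcal O_L$ and $\mathcal O_C$ return these answers with probability at least $\frac12+\alpha$ and $\frac12+\beta$ respectively, independently at each call. Zeng and Shen [2020] study the case $s=f(x)$.

**Assumption 1.** The instances and $w^*$ lie in $\mathbb Z^d$ and have entries of magnitude at most $2^B$, for an integer $B\ge1$. Moreover, $1\le|f(x)|\le2^B$ on $\mathcal X$.

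**Assumption 2.** There are a number $p$ and a partition $\mathcal I$ of $\mathbb R$ into at most $M$ intervals such that, for all $x\in\mathcal X$ and $I\in\mathcal I$,
$$\Pr[s=f(x)\mid x]\ge p,\qquad \Pr\big[s\in I\setminus\{f(x)\}\mid x\big]\le p-\gamma .$$

The learner knows $B,M$ and $\gamma,\alpha,\beta>0$, but not $p$ or $\mathcal I$. Note that $p\ge\gamma$.

Assumption 1 only concerns the input size. Any real target on $b$-bit integer instances reduces to it with $B=O(d(b+\log d))$ (Appendix A). Since queries reveal only order and sign, the scores may also pass through an unknown strictly increasing, sign-preserving link.

With $M=1$, Assumption 2 is Massart corruption of the scores at rate at most $(1-\gamma)/2$. Larger $M$ permits rates close to one. Some gap is necessary: if $s=\pm f(x)$ with equal probability, the assumption holds with $\gamma=0$ for both $f$ and $-f$.

A *partial classifier* maps $\mathcal X$ to $\{-1,+1,\bot\}$. It is *reliable* if it outputs $h^*(x)$ or $\bot$ at every $x$ [Rivest and Sloan, 1988]. We write $\|v\|_A=(v^\top Av)^{1/2}$. For a polynomial $u$, we write $\|u\|_1$ for the sum of the magnitudes of its coefficients.

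### 3.1 A natural approach and the limitation

One could sort a sample by majority votes and then find the change of label by binary search. This recovers the consensus labels, which can be useless.

For example, let $s=f(x)$ with probability $0.01$. Otherwise let $s$ be uniform on an interval of length $2^B/1000$ centered at $-f(x)$. Assumption 2 holds with $\gamma=0.005$ and $M=10^6$. Yet the consensus label is wrong with probability $0.99$ whenever $|f(x)|>2^B/1000$. The consensus comparison is wrong with probability above $0.98$ whenever the true scores differ by more than $2^B/1000$. Other admissible corruptions make every label a fair coin.

In this example, fitting the answers as well as possible favors $-f$. What distinguishes $f$ is that it explains a small part of the order exactly.

## 4 Main Algorithm and Performance Guarantee

For a sufficiently large absolute constant $C$, define
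$$\Lambda=(2dBM)^{C\gamma^{-1}\log(2/\gamma)},\qquad \Gamma=\log\frac{2dBM\log(4/\epsilon)}{\gamma\delta}.$$

**Theorem 1 (Main result).** *Let Assumptions 1 and 2 hold, and let $\epsilon,\delta\in(0,\frac12)$. There is an algorithm that, with probability at least $1-\delta$, returns a reliable partial classifier that abstains on $\mathcal D_X$-mass at most $\epsilon$. It makes*
$$O\!\left(\frac{\Gamma^3}{\alpha^2}\log\frac1\epsilon\right)\text{ calls to }\mathcal O_L\qquad\text{and}\qquad O\!\left(\frac{\Lambda\Gamma^2}{\beta^2}\log\frac1\epsilon\right)\text{ calls to }\mathcal O_C .$$
*It draws $O(\Lambda\Gamma\epsilon^{-1}\log(1/\epsilon))$ examples and runs in time $\operatorname{poly}(\Lambda,1/\alpha,1/\beta,1/\epsilon,\log(1/\delta))$.*

A halfspace with error $2\epsilon$ follows without further queries. Label fresh instances with the partial classifier, discard the abstentions, and fit a consistent halfspace by linear programming.

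**Parameters.** Set
$$G=8d\,2^B,\qquad q=\lceil30/\gamma\rceil,\qquad k=\lceil\log_2(3q^2)\rceil,\qquad r=6qk.$$
Let $m$ be the least positive integer with $2+8d\log_2(1+mG^4)\le m/300$. Set $\zeta=10^{-9}/m$, $\rho=\zeta/q$, and
$$K_1=\Big\lceil\frac{4q}{\zeta}\Big(M+\frac{2B}\rho+4\Big)\Big\rceil,\quad K_2=\Big\lceil\frac{4q}{\zeta}(6B+20)K_1\Big\rceil,\quad K=2(K_1+K_2)+1.$$
Let $N$ be the least power of $16$ such that
$$\zeta\sqrt N\ge800q^2K^{q+1}L,\qquad\text{where } L=(d+1)^r\log_2(1+N^2G^{4r}),\tag{1}$$
and set $c=N^{-1/4}$. Then $K=\operatorname{poly}(d,B,M,1/\gamma)$ and $N=(2dBM)^{O(\gamma^{-1}\log(2/\gamma))}$.

Algorithm 1 covers a constant fraction of the distribution. Until Section 4.4, we assume that all queries return consensus answers.

> **Algorithm 1: Reliable learning with comparisons**
>
> **Phase 1.** Draw $K_1$ *coarse pivots* and $K_2$ further pivots from $\mathcal D$. Sort them all. Label the coarse pivots by binary search.
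>
> **Phase 2.** Run Algorithm 2. It returns a randomized map $\kappa$ from instances to coarse pivots.
>
> **Phase 3.** Draw $m$ instances and apply $\kappa$ to each, using independent coins. For each $\sigma\in\{-1,+1\}$:
> 1. List the instances whose pivot has label $\sigma$ as $z_1,z_2,\dots$, in nondecreasing order of the magnitude of the pivot's score. Break ties at random.
> 2. Let $H_i=G^{-2}I+\sum_{j=2}^i(z_j-z_{j-1})(z_j-z_{j-1})^\top$.
> 3. Give label $\sigma$ to each ellipsoid $\{x:\|x-z_i\|_{H_i^{-1}}\le\frac12\}$.
>
> **Return** the classifier that outputs the label of the first ellipsoid containing $x$, or $\bot$ if there is none.

### 4.1 Analysis of Phase 1

A finite set of scores divides $\mathbb R$ into *bins*: a singleton for each score, and the remaining open intervals. The coarse pivots define the *coarse bins*. All pivots together define at most $K$ *fine bins*. The fine bin of a new example can be found with $O(\log K)$ comparisons.

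A *run* is a union of consecutive fine bins. In particular, each coarse bin is a run. The *anchor* of a coarse bin is a coarse pivot at its left endpoint. For the leftmost bin, we use the lowest coarse pivot.

The following sets are used only in the analysis.

- $V=\mathbb Z\cap[-2^B,2^B]$.
- $\mathcal C_1$ consists of the finite endpoints of the intervals of $\mathcal I$ and the points $\pm(1+\rho)^j$ for $0\le j\le\lceil B/\rho\rceil$.
- $\mathcal C_2$ consists of the points $a\pm(4/3)^j$, where $a$ is the score of a coarse pivot and $0\le j\le3B+9$.

An open coarse bin is *bad* if it meets $\mathcal C_1$. An open fine bin is *bad* if it meets $\mathcal C_2$. Singletons are never bad. Let $\mathrm{Bad}$ be the union of all bad bins.

**Lemma 2.**

*(a) Over the pivots and a fresh example, $\Pr[s\in\mathrm{Bad}]\le\zeta/q$.*

*(b) A coarse bin $Y$ that is not bad lies inside one interval of $\mathcal I$. If it also contains a nonzero element of $V$, then the score $t$ of its anchor satisfies $1\le|t|\le2^{B+1}$, and $|z-t|\le\rho|t|$ for all $z\in Y$.*

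*(c) If a fine bin $Y$ is not bad and $Y\cap V$ has diameter $\Delta\ge1$, then the score of every coarse pivot is at distance more than $3\Delta$ from $Y\cap V$.*

### 4.2 Analysis of Phase 2

A *sketch* is a distribution $S$ on the fine bins whose probabilities are multiples of $1/q$. There are at most $K^q$ sketches. A distribution $P$ on the fine bins *matches* $S$ if $|P(Y)-S(Y)|\le1/q$ for every run $Y$. Every $P$ matches some sketch: round its cumulative probabilities to the nearest multiples of $1/q$.

Let $\phi(x)$ be the vector of all monomials in $x$ of degree at most $r$. It has at most $(d+1)^r$ entries and norm at most $G^r$.

> **Algorithm 2: Forecast**
>
> For every sketch $S$ and fine bin $y$, initialize $A_S=c^2G^{-2r}I$ and $b_{S,y}=0$. Repeat $N$ times, each time with a fresh example whose instance is $x$:
> 1. For each $S$, let $\omega_S$ be the largest of $1,\frac12,\frac14,\dots$ such that $v_S=\omega_S\phi(x)$ satisfies $\|v_S\|_{A_S^{-1}}\le c$. Put $g_S(y)=v_S^\top A_S^{-1}b_{S,y}$.
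> 2. Find a distribution on pairs $(S,\hat y)$ such that the law of $\hat y$ given $S$ matches $S$, and $\mathbb E[g_S(y)-g_S(\hat y)]\le0$ for every fine bin $y$. Draw $(S,\hat y)$ from it.
> 3. Use comparisons to find the fine bin $y$ of the example.
> 4. Add $v_Sv_S^\top$ to $A_S$, add $v_S$ to $b_{S,y}$, and subtract $v_S$ from $b_{S,\hat y}$.
>
> Freeze the state from just before a uniformly random iteration. **Return** the map $\kappa$ that runs steps 1 and 2 in this state and outputs the anchor of the coarse bin of largest $S$-mass, taking the leftmost in a tie.

Step 2 is a linear program in the joint probabilities. It is feasible by the minimax theorem. Indeed, against any distribution $P$ of $y$, we can choose a sketch that $P$ matches and draw $\hat y\sim P$, which gives expectation zero.

For iteration $j$, let $x_j$ be the instance and $\omega_j$ the weight of the drawn sketch. Let $\mu_j(Y)=\Pr[s\in Y\mid x=x_j]$. Let $J_S$ be the set of iterations that drew $S$, and put $W_S=\sum_{j\in J_S}\omega_j$.

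**Lemma 3.** *With probability at least $0.99$, the following holds for every sketch $S$, every run $Y$, and every nonnegative polynomial $u$ of degree at most $r$ with $\|u\|_1\le G^r$:*
$$\Big|\sum_{j\in J_S}\omega_ju(x_j)\big(\mu_j(Y)-S(Y)\big)\Big|\le\frac2q\sum_{j\in J_S}\omega_ju(x_j)+\frac1q.\tag{2}$$

The next lemma supplies the polynomials to which we apply (2). The learner never computes them.

**Lemma 4.** *Let $V_1,\dots,V_n$, with $n\le3q$, partition $V$ into nonempty blocks of consecutive integers with diameters $\Delta_1,\dots,\Delta_n$. There are nonnegative univariate polynomials $P_1,\dots,P_n$, with sum $Q\ge1$, and index sets $T_1,\dots,T_n$ of size at most three, such that:*

*(a) if $z\in V_l$, then $\sum_{i:\,l\in T_i}P_i(z)\ge(1-\frac1q)Q(z)$;*

*(b) distinct $l,l'\in T_i$ satisfy $1\le\operatorname{dist}(V_l,V_{l'})\le3\min(\Delta_l,\Delta_{l'})$;*

*(c) each $P_i\circ f$ has degree at most $r$ and satisfies $\|P_i\circ f\|_1\le G^r$.*

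We measure how well a number $t$ estimates $f(x)$ by
$$\ell(x,t)=\min\{1,\ (f(x)-t)^2/t^2\},\qquad \ell(x,0)=1.$$

**Lemma 5.** *Suppose the event of Lemma 3 holds. Let $S$ satisfy $W_S\ge q$ and give mass at most $3/q$ to each bad bin. Let $t$ be the score of the anchor of its heaviest coarse bin. Then*
$$\sum_{j\in J_S}\omega_j\,\ell(x_j,t)\le q\rho^2W_S+1.$$

The *risk* of $\kappa$ is $\mathbb E\,\ell(x,t)$, where $x\sim\mathcal D_X$ and $t$ is the score of $\kappa(x)$.

**Lemma 6.** *With probability at least $0.96$, the risk of $\kappa$ is at most $10^5\zeta$.*

The pivot $\kappa(x)$ may itself be corrupted. This is harmless, because the lemma compares its perceived score with the true score of $x$.

### 4.3 Analysis of Phase 3

Along each list, the magnitudes of the true scores are nearly increasing. Their increments up to $z_i$ therefore have Euclidean norm $O(|f(z_i)|)$. This keeps the ellipsoid around $z_i$ on one side of the target.

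**Lemma 7.** *With probability at least $0.94$, the output of Algorithm 1 is reliable and abstains on mass at most $1/3$.*

### 4.4 Proof sketch of Theorem 1

A vote among independent runs of Algorithm 1 is reliable with high probability and covers half the mass. Conditioning on the uncovered instances preserves both assumptions, so $\lceil\log_2(1/\epsilon)\rceil$ rounds suffice. Majority votes of workers supply the consensus answers. Appendix E.1 gives the details.

### 4.5 Arbitrary sequences and a lower bound

Fix any sequence $x_1,x_2,\ldots\in\mathcal X$. Give the instances independent scores satisfying Assumption 2 with common $p$ and $\mathcal I$. In round $n$, the learner predicts $h^*(x_n)$ and may then query the first $n$ examples.

**Theorem 8.** *There is a learner such that, with probability at least $1-\delta$, for every $n$ at most $\operatorname{poly}(\Lambda,\log(n/\delta))$ of its first $n$ predictions are wrong. Round $n$ takes time $\operatorname{poly}(\Lambda,n,1/\alpha,1/\beta,\log(1/\delta))$.*

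For comparison, with Massart labels and a margin, Diakonikolas et al. [2024] obtain $\eta n+o(n)$ disagreements with the noisy labels.

A statistical query of tolerance $\tau$ returns the mean of a function of $(x,s)$ with values in $[-1,1]$, up to error $\tau$. We allow such queries to use the numerical score.

**Theorem 9.** *Fix an integer $\nu\ge1$ and let $\gamma=1/(6\nu+8)$. There are constants $B,M,c_\nu>0$, depending only on $\nu$, such that the following holds for all large $d$. Suppose an algorithm makes $n$ statistical queries of tolerance $\tau$ and, with probability $2/3$, learns $h^*$ to error $1/8$ on every problem over $\{-1,1\}^d$ satisfying Assumptions 1 and 2. Then $n/\tau^2\ge c_\nu d^{\nu+1}$.*

## 5 Conclusion and Future Works

Pairwise comparisons make halfspaces efficiently learnable at every constant corruption rate below one, as long as the true score remains the mode in the sense of Assumption 2.

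The result has limitations. The degree of the polynomial is large, and our evidence that it must grow with $1/\gamma$ applies only to statistical queries. We also require the uncorrupted examples to be ordered exactly. It remains open to allow small errors on those examples, and to extend Theorem 8 to adaptively chosen sequences.

## A Real Weight Vectors

Let the instances be integer vectors with entries of magnitude at most $2^b$. Let $w^*$ be real, with the convention $\operatorname{sign}(0)=+1$. For each integer vector $z$ with $\|z\|_\infty\le2^{b+1}$, require $w\cdot z\ge1$, $w\cdot z=0$ or $w\cdot z\le-1$, according as $w^*\cdot z$ is positive, zero or negative. A multiple of $w^*$ solves this system. By Cramer's rule and scaling, so does an integer vector $w$ whose entries have $O(d(b+\log d))$ bits.

The map $w^*\cdot x\mapsto2w\cdot x+1$ is well defined and strictly increasing on the finitely many true scores. Extend it to a strictly increasing map of $\mathbb R$ that is negative exactly on the negative numbers. Applying this map to all scores changes no answer and preserves Assumption 2. After appending a constant coordinate, Assumption 1 holds for $f(x)=2w\cdot x+1$.

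## B Analysis of Phase 1

**Proof of Lemma 2.** (a) Fix a point $a$ and consider $n$ independent pivots. Suppose a fresh score $s\ge a$ lies in the same open bin as $a$. Then, among those of the $n+1$ scores that are at least $a$, the score $s$ is the unique smallest. By symmetry this has probability at most $1/(n+1)$. The case $s\le a$ is the same.

Apply this to $\mathcal C_1$ with the coarse pivots. Then condition on the coarse pivots and apply it to $\mathcal C_2$ with the other $K_2$ pivots, whose bins contain the fine bins. This gives
$$\Pr[s\in\mathrm{Bad}]\le\frac{2(M+2B/\rho+4)}{K_1}+\frac{2(6B+20)K_1}{K_2}\le\frac\zeta q.$$

(b) Both claims are immediate for singletons. An open bin that avoids $\mathcal C_1$ contains no endpoint of $\mathcal I$, so it lies in one interval. If it contains a nonzero element of $V$, it lies between two consecutive points of the geometric grid that have the same sign. Its closure is then contained in $\pm[g,(1+\rho)g]$ for some $1\le g\le2^B$. The claims about $t$ follow.

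(c) The bin is open, so it contains no pivot score. Let $u<v$ be the extreme points of $Y\cap V$. Suppose a coarse pivot has score $a<u$ with $u-a\le3\Delta$. Then $1\le v-a\le4\Delta\le2^{B+3}$ and $u-a\le\frac34(v-a)$. Hence $[u,v]$ contains $a+(4/3)^j$ for $j=\lfloor\log_{4/3}(v-a)\rfloor\le3B+9$. This makes $Y$ bad, a contradiction. The case $a>v$ is symmetric. ∎

## C Analysis of Phase 2

### C.1 Accuracy of the sketches

**Proof of Lemma 3.** In iteration $j$, let $S_j$ be the drawn sketch, $v_j=\omega_j\phi(x_j)$, and $\pi_j$ the law of $\hat y_j$ given $S_j$. Let $a_j=\|v_j\|^2_{A_{S_j}^{-1}}$, evaluated before the update. By Lemma 10,
$$\sum_j a_j\le K^qL.\tag{3}$$

Consider the potential $\Psi(b)=\sum_{S,y}\|b_{S,y}\|^2_{A_S^{-1}}$. Updating $A_S$ cannot increase it. Expanding the squares shows that iteration $j$ increases it by at most
$$2\big(g_{S_j}(y_j)-g_{S_j}(\hat y_j)\big)+2a_j.$$
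Given the past and $x_j$, the pair $(S_j,\hat y_j)$ is independent of $y_j$. By step 2, the first term therefore has nonpositive expectation. So at the end, $\mathbb E\Psi(b)\le2K^qL$.

Now define
$$\bar b_{S,y}=\sum_{j\in J_S}\big(\mu_j(y)-\pi_j(y)\big)v_j.$$
Iteration $j$ changes $(b-\bar b)_{S_j,y}$ by $\xi_j(y)v_j$, where
$$\xi_j(y)=\mathbf 1[y_j=y]-\mathbf 1[\hat y_j=y]-\mu_j(y)+\pi_j(y).$$
Given the past, $x_j$ and $S_j$, the vector $\xi_j$ has mean zero and expected squared norm at most $2$. The same expansion gives $\mathbb E\Psi(b-\bar b)\le2K^qL$, and hence $\mathbb E\Psi(\bar b)\le8K^qL$.

By Markov's inequality, $\Psi(\bar b)\le800K^qL$ with probability at least $0.99$. On this event, Cauchy–Schwarz and (1) give, for all $S$ and $Y$,
$$\Big\|\sum_{y\subseteq Y}\bar b_{S,y}\Big\|_{A_S^{-1}}\le\sqrt{800K^{q+1}L}\le\frac1{qc}.\tag{4}$$

Identify $u$ with its coefficient vector. Put $Z=\sum_{j\in J_S}\omega_ju(x_j)$, and let $U=\|u\|_{A_S}$ for the final matrix $A_S$. The matrices only increase, so step 1 ensures $0\le\omega_ju(x_j)=u\cdot v_j\le cU$. Therefore
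$$U^2=c^2G^{-2r}\|u\|_2^2+\sum_{j\in J_S}(u\cdot v_j)^2\le c^2+cUZ,$$
which implies $U\le c(1+Z)$. Combining this with (4),
$$\Big|\sum_{j\in J_S}\omega_ju(x_j)\big(\mu_j(Y)-\pi_j(Y)\big)\Big|\le\frac{1+Z}q.$$
Each $\pi_j$ in this sum matches $S$. Replacing $\pi_j(Y)$ by $S(Y)$ thus costs at most $Z/q$. ∎

### C.2 Localizing polynomials

**Proof of Lemma 4.** Number the blocks so that $\Delta_1\le\dots\le\Delta_n$. Define
$$T_i=\{l:\ \Delta_l\ge\Delta_i,\ \operatorname{dist}(V_i,V_l)\le\Delta_i\}.$$
Besides $i$, this set contains at most one block on each side of $V_i$. Indeed, a second block on the same side would lie beyond the first, whose diameter is at least $\Delta_i$. Any two blocks of $T_i$ are within distance $3\Delta_i$, and distinct blocks are at distance at least $1$. This proves $|T_i|\le3$ and (b).

Let $a_i$ be the midpoint of $V_i$, and put
$$F_i(z)=\left(\frac{z-a_i}{\max(\Delta_i,1/2)}\right)^{2k}.$$
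If $z\in V_i$, then $F_i(z)\le4^{-k}$. If $z$ is an integer with $\operatorname{dist}(z,V_i)>\Delta_i$, then $F_i(z)\ge(3/2)^{2k}\ge2^k$.

Consider the following experiment on input $z$. Each block $i$ *fires* independently with probability $1/(1+F_i(z))$. The outcome is the smallest index that fires, or $n$ if none does.

Let $z\in V_l$. With probability at least $1-n2^{-k}\ge1-1/q$, block $l$ fires and no block with $\operatorname{dist}(z,V_i)>\Delta_i$ fires. In that case the outcome $i$ satisfies $\Delta_i\le\Delta_l$ and $\operatorname{dist}(z,V_i)\le\Delta_i$, so $l\in T_i$.

Let $Q=\prod_j(1+F_j)$, and let $P_i(z)$ be $Q(z)$ times the probability of outcome $i$. Explicitly,
$$P_i=\prod_{j<i}F_j\prod_{j>i}(1+F_j)\quad(i<n),\qquad P_n=(1+F_n)\prod_{j<n}F_j.$$
These are nonnegative polynomials with sum $Q\ge1$, and the preceding paragraph proves (a).

Finally, $\|\cdot\|_1$ is submultiplicative, and
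$$\big\|(f-a_i)/\max(\Delta_i,1/2)\big\|_1\le2(d+1)2^B\le G/2.$$
So $P_i\circ f$ is a product of at most $3q$ factors, each of degree at most $2k$ and norm at most $G^{2k}$. This proves (c). ∎

### C.3 The peak of a sketch

**Proof of Lemma 5.** Write $f_j=f(x_j)$. All sums over $j$ range over $J_S$.

*Step 1: three nearby runs carry mass almost $p$.* Partition $\mathbb R$ into *cells*: the at most $q$ fine bins in the support of $S$, and the at most $q+1$ maximal runs of other bins. Let $Y_1,\dots,Y_n$ be the cells that meet $V$. Apply Lemma 4 to the blocks $V_l=Y_l\cap V$. Put
$$U_i=\bigcup_{l\in T_i}Y_l,\qquad Z=\sum_j\omega_jQ(f_j)\ge W_S\ge q.$$
By Assumption 2, $\mu_j(U_i)\ge p$ whenever $f_j\in U_i$. Lemma 4(a) therefore gives
$$\sum_i\sum_j\omega_jP_i(f_j)\,\mu_j(U_i)\ge\Big(p-\frac1q\Big)Z.$$
For an upper bound, apply (2) with $u=P_i\circ f$ to each of the at most three cells of $U_i$. Summing over $i$ bounds the left side by
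$$\Big(\max_iS(U_i)+\frac6q\Big)Z+\frac{3n}q.$$
Since $3n/q\le9\le9Z/q$, some $i$ satisfies $S(U_i)\ge p-16/q$.

*Step 2: one coarse bin carries mass almost $p$.* Delete from this $U_i$ the cells of $S$-mass at most $3/q$. The remaining mass is at least $p-25/q>0$. Each remaining cell is a single fine bin, and it is not bad by the hypothesis on $S$.

Suppose two cells $Y_l,Y_{l'}$ remain. By Lemma 4(b), both blocks have diameter at least $1$, so both bins are open. A coarse pivot between them would be within distance $3\Delta_l$ of $V_l$, contradicting Lemma 2(c). All remaining cells therefore lie in one coarse bin. Since $\gamma\ge30/q$, the heaviest coarse bin $Y$ satisfies
$$S(Y)\ge p-\frac{25}q\ge p-\gamma+\frac5q.\tag{5}$$

*Step 3: the true scores are close to that bin.* By (5), $S(Y)\ge5/q$, so $Y$ is not bad. Lemma 2(b) and Assumption 2 give
$$\mu_j(Y)\le p-\gamma+\mathbf 1[f_j\in Y].$$
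Combine this with (2) and (5). For every $u$ allowed in Lemma 3, we obtain
$$3\sum_j\omega_ju(x_j)\le q\sum_j\omega_ju(x_j)\mathbf 1[f_j\in Y]+1.\tag{6}$$

Taking $u=1$ shows that $Y$ contains some $f_j$. By Lemma 2(b), $1\le|t|\le2^{B+1}$ and $|z-t|\le\rho|t|$ on $Y$. We may therefore take $u=(f-t)^2$, which has $\|u\|_1\le G^2$. Then (6) yields
$$3\sum_j\omega_j(f_j-t)^2\le q\rho^2t^2W_S+1.$$
Dividing by $t^2\ge1$ proves the lemma. ∎

### C.4 Performance of $\kappa$

**Proof of Lemma 6.** Let $\ell_j=\ell(x_j,t_j)$, where $t_j$ is the score of the anchor of the heaviest coarse bin of $S_j$. If $\omega_j<1$, then $a_j>c^2/4$. By (3), this happens at most $4K^qL\sqrt N$ times. Hence
$$\sum_j\ell_j\le4K^qL\sqrt N+\sum_j\omega_j\ell_j.$$

Assume the event of Lemma 3, and split the last sum by sketch.

- A sketch with $W_S<q$ contributes at most $q$.
- Suppose $W_S\ge q$ and $S(Y)\ge4/q$ for some bad bin $Y$. Then (2) with $u=1$ gives $\sum_{j\in J_S}\omega_j\mu_j(Y)\ge W_S/q$. So this sketch contributes at most $q\sum_{j\in J_S}\mu_j(\mathrm{Bad})$.
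- Any other sketch contributes at most $q\rho^2W_S+1$, by Lemma 5.

Consequently,
$$\sum_j\ell_j\le4K^qL\sqrt N+qK^q+q\rho^2N+q\sum_j\mu_j(\mathrm{Bad}).$$
By Lemma 2(a) and Markov's inequality, the last term is at most $100\zeta N$ with probability at least $0.99$. Using (1) and $q\rho^2\le\zeta$, we then have $\sum_j\ell_j+5\le102\zeta N$.

Let $R_j$ be the risk of the map defined by the state before iteration $j$. It is the conditional expectation of $\ell_j$ given the past. Since $e^{-z}\le1-z/2$ on $[0,1]$,
$$\mathbb E\exp\Big(\sum_j(R_j/2-\ell_j)\Big)\le1.$$
So with probability at least $0.99$, $\sum_jR_j\le2\sum_j\ell_j+10$. When all three events hold, $\sum_jR_j\le204\zeta N$. A uniformly random $j$ then has $R_j\le20400\zeta$ with probability at least $0.99$. The four failure probabilities sum to at most $0.04$. ∎

## D Analysis of Phase 3

**Proof of Lemma 7.** Condition on a map $\kappa$ of risk at most $10^5\zeta$.

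*Reliability.* The total loss of the $m$ instances has expectation at most $10^{-4}$. With probability at least $0.99$, it is at most $0.01$. Assume this.

Consider the list with $\sigma=+1$; the other list is symmetric. Write $f_j=f(z_j)$, and let $t_1\le t_2\le\cdots$ be the scores of the assigned pivots. These are positive, because $\ell(x,0)=1$. For every $i$,
$$f_i\ge0.9\,t_i,\qquad\sum_{j\le i}(f_j-t_j)^2\le0.01\,t_i^2,\qquad\sum_{j=2}^i(t_j-t_{j-1})^2\le t_i^2.$$
The triangle inequality gives
$$\Big(\sum_{j=2}^i(f_j-f_{j-1})^2\Big)^{1/2}\le1.2\,t_i\le\tfrac43f_i.$$
Also $\|w^*\|_2/G\le1\le f_i$. Therefore $\|w^*\|_{H_i}\le\frac53f_i$. Every $x$ in the $i$-th ellipsoid satisfies $|f(x)-f_i|\le\frac56f_i$, and so $f(x)>0$.

*Coverage.* Draw one more instance and form the lists from all $m+1$ instances, breaking ties with independent uniform tags. Call position $i+1\ge2$ of a list *covered* if $\|z_{i+1}-z_i\|_{H_i^{-1}}\le\frac12$. The differences have norm at most $G$. By Lemma 10, the two lists together have at most
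$$2+8d\log_2(1+mG^4)\le m/300$$
other positions.

By exchangeability, the extra instance occupies a covered position with probability at least $1-1/300$. Removing it does not change the prefix before it, so it then lies in an ellipsoid built from the original $m$ instances. The expected abstention mass is thus at most $1/300$, and it exceeds $1/3$ with probability at most $0.01$.

Together with Lemma 6, the total failure probability is at most $0.06$. ∎

## E Proofs of the Theorems

### E.1 Proof of Theorem 1

Set
$$T=\lceil\log_2(1/\epsilon)\rceil,\quad\delta'=\frac\delta{4T},\quad R=\lceil14\ln(1/\delta')\rceil,\quad n_0=R(K_1+K_2+N+m).$$
Start with the classifier that always abstains, and perform $T$ rounds.

In each round, let $U$ be the current abstention region. Draw examples one at a time and keep those with $x\in U$, until $n_0$ have been kept. If $\lceil2n_0/\epsilon\rceil$ draws do not suffice, halt. Otherwise run Algorithm 1 on $R$ disjoint batches of the kept examples, and use the vote of Lemma 11 on $U$.

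If $\mathcal D_X(U)>\epsilon$, the Chernoff bound shows that the round halts with probability at most $e^{-n_0/4}\le\delta'$. Conditioning on $x\in U$ leaves the law of $s$ given $x$ unchanged. By Lemmas 7 and 11, with probability at least $1-\delta'$ the vote is reliable and at least halves the mass of $U$. With consensus answers, the algorithm therefore succeeds with probability at least $1-\delta/2$.

It asks for $n_L=O(TR\log K)$ consensus labels and $n_C=O(TR(K+N)\log K)$ consensus comparisons. Obtain each by a majority of $O(\alpha^{-2}\log(n_L/\delta))$ or $O(\beta^{-2}\log(n_C/\delta))$ calls, respectively. By Hoeffding's inequality, all majorities equal the consensus with probability at least $1-\delta/2$. The stated query and sample bounds follow.

The entries stored by Algorithm 2 are rationals with $O(r\log G+\log N)$ bits. Each linear program has size polynomial in this bit length, $K^q$ and $(d+1)^r$. This gives the running time. ∎

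### E.2 Proof of Theorem 8

We first show how to label almost all of the first $n$ examples. Choose $\Lambda_n=\Lambda\operatorname{polylog}(2n)$ so that the algorithm of Theorem 1, with failure probability $0.01$ and any $\epsilon\ge1/n$, draws at most $\Lambda_n/\epsilon$ examples and keeps at most $\Lambda_n$. It queries only kept examples. Put
$$R=\lceil14\ln(2n^2/\delta)\rceil,\qquad\epsilon=100R\Lambda_n^2/n.$$
If $\epsilon\ge1/2$, abstain everywhere. Otherwise run that algorithm $R$ times, serving each draw with a uniformly random one of the $n$ examples.

The score of an example that has never been kept in these runs is independent of their history. So, conditionally on the earlier runs, a run can be coupled with one that receives fresh scores, until it draws a previously kept example. This has probability at most
$$(\Lambda_n/\epsilon)(R\Lambda_n/n)=0.01.$$
The distribution with fresh scores satisfies Assumption 2, since its inequalities are preserved under mixtures. Each run thus succeeds with conditional probability at least $0.98$.

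By Lemma 11, with probability at least $1-\delta/(2n^2)$ we obtain a reliable classifier $g_n$ that abstains on at most $E_n=200R\Lambda_n^2$ of the $n$ examples. A union bound makes this hold for all $n$ with probability at least $1-\delta$. We may take $E_n$ nondecreasing.

Maass and Turán [1994] give a polynomial-time learner for halfspaces on our integer grid that receives at most $\operatorname{poly}(d,B)$ counterexamples in total. Predict with its current hypothesis. After round $n$, compute $g_n$. While $g_n$ assigns some $x_i$ with $i\le n$ a label that contradicts the hypothesis, supply $x_i$ as a counterexample.

Every counterexample is valid, because $g_n$ is reliable. Within the first $n$ rounds, a hypothesis is replaced by the time it has made $E_n+1$ mistakes. The total number of mistakes is therefore at most $(E_n+1)\operatorname{poly}(d,B)$. ∎

### E.3 Proof of Theorem 9

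*A one-dimensional construction.* Let $t>\nu$ be an odd integer, to be chosen depending only on $\nu$. Let $\lambda$ be the law of a sum of $t$ uniform signs. Let $\mathcal P$ be the space of polynomials of degree at most $\nu$, with norm $\mathbb E_\lambda|u|$. For $s$ in the support of $\lambda$, define
$$\theta(s)=\max\{|u(s)|:\ u\in\mathcal P,\ \mathbb E_\lambda|u|\le1\}\ge1,\qquad\Theta=\mathbb E_\lambda\theta.$$
We use three facts.

1. By Auerbach's lemma, $\mathcal P$ has a basis $u_0,\dots,u_\nu$ of unit vectors in which every unit vector has coefficients in $[-1,1]$. Thus $\theta\le\sum_i|u_i|$, and $\Theta\le\nu+1$.
2. By the Hahn–Banach theorem, there is a function $g_s$ with $|g_s|\le\theta(s)$ and $\mathbb E_\lambda[g_su]=u(s)$ for all $u\in\mathcal P$.
3. A function of degree at most $\nu$ on the cube has $L^2$ norm at most $e^\nu$ times its $L^1$ norm [O'Donnell, 2014, Theorem 9.22]. Hence $\lambda(s)\theta(s)\le e^\nu\sqrt{\lambda(s)}\le e^\nu t^{-1/4}$.

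*The hard distributions.* For $T\subseteq[d]$ of size $t$, let $f_T(x)=\sum_{i\in T}x_i$, and define
$$\mathcal D_T(x,s)=\frac{2^{-d}}{2\Theta}\Big(\mathbf 1[s=f_T(x)]+\lambda(s)\big(2\theta(s)-g_s(f_T(x))\big)\Big).$$
This is nonnegative. Summing over $x$ gives $\lambda(s)\theta(s)/\Theta$, so it is a probability distribution.

For fixed $x$, the sum over $s$ of the expression in large parentheses lies in $[1+\Theta,1+3\Theta]$. The marginal of $x$ therefore has density at least $1/2$ relative to the uniform distribution. Moreover,
$$\Pr[s=f_T(x)\mid x]\ge\frac1{3\nu+4}=2\gamma.$$
Every other score has conditional probability at most $3e^\nu t^{-1/4}$. Choose $t$ so that this is at most $\gamma$. Both assumptions then hold, with $p=2\gamma$, $M=t+1$ and $B=\lceil\log_2t\rceil$.

*Orthogonality.* Under the reference distribution $\mathcal D_0$, let $x$ be uniform and let $s$ be independent of $x$ with law $\lambda\theta/\Theta$. Then $\mathcal D_T/\mathcal D_0=1+\psi_T$, where
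$$\psi_T(x,s)=\frac{\mathbf 1[s=f_T(x)]/\lambda(s)-g_s(f_T(x))}{2\theta(s)},\qquad|\psi_T|\le2^t.$$
By fact 2, $\psi_T(\cdot,s)$ is orthogonal to $u\circ f_T$ for every $u\in\mathcal P$. It depends only on the coordinates in $T$ and is symmetric in them. Its Fourier expansion thus involves only subsets of $T$ of size greater than $\nu$. So $\psi_T$ and $\psi_{T'}$ are orthogonal under $\mathcal D_0$ whenever $|T\cap T'|\le\nu$.

Choose a prime $a\in[d/(2t),d/t]$; for large $d$, we have $a>t$. Identify $[t]\times\mathbb F_a$ with a subset of $[d]$. Let $T$ range over the graphs on $[t]$ of the $a^{\nu+1}$ polynomials of degree at most $\nu$ over $\mathbb F_a$ [Nisan and Wigderson, 1994]. Any two of these sets share at most $\nu$ coordinates. Each coordinate lies in at most a $1/a$ fraction of them.

*The lower bound.* We follow the argument of Blum et al. [1994]. The oracle returns the mean under $\mathcal D_0$ whenever that answer is valid. By Bessel's inequality, for each query this answer is invalid for at most $4^t/\tau^2$ sets $T$. Fix the algorithm's coins. For all but $n4^t/\tau^2$ sets, it receives the same answers and outputs the same hypothesis $h$.

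If $h$ has error at most $1/8$ under $\mathcal D_T$, then its correlation with $\operatorname{sign}f_T$ under the uniform distribution is at least $1/2$. For disjoint sets $T$, these targets are orthonormal. So at most four pairwise disjoint sets have this property. Every set with this property therefore meets one fixed set of at most $4t$ coordinates, and such sets form at most a $4t/a$ fraction of the family.

Averaging over the coins and a uniformly random $T$ gives
$$\frac23\le\frac{n4^t}{\tau^2a^{\nu+1}}+\frac{4t}a.$$
For large $d$, this implies $n/\tau^2\ge c_\nu d^{\nu+1}$. ∎

## F Useful Lemmas

**Lemma 10** (Elliptical potential; see Abbasi-Yadkori et al. [2011]). *Let $v_1,\dots,v_n\in\mathbb R^D$ have norm at most $a$, and let $A_i=\lambda^2I+\sum_{j\le i}v_jv_j^\top$ with $\lambda>0$. Then*
$$\sum_{i=1}^n\min\big\{1,\|v_i\|^2_{A_{i-1}^{-1}}\big\}\le D\log_2(1+na^2/\lambda^2).$$

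*Proof.* We have $\det A_i=(1+\|v_i\|^2_{A_{i-1}^{-1}})\det A_{i-1}$, and $\min(1,z)\le\log_2(1+z)$ for $z\ge0$. So the sum is at most $\log_2(\det A_n/\det A_0)$. Every eigenvalue of $A_n$ is at most $\lambda^2+na^2$. ∎

**Lemma 11** (Voting). *Consider $R\ge14\ln(1/\delta')$ random partial classifiers. Suppose that, given the earlier ones, each is reliable and abstains on mass at most $a$ with probability at least $0.94$. Their vote outputs a label if more than $R/4$ of them output it, preferring $+1$ if both labels qualify, and abstains otherwise. With probability at least $1-\delta'$, the vote is reliable and abstains on mass at most $3a/2$.*

*Proof.* Call a classifier good if it has both properties. By the Azuma–Hoeffding inequality, at least $3R/4$ are good, except with probability $e^{-2(0.19)^2R}\le\delta'$. A label with more than $R/4$ votes is then supported by a good classifier, so it is correct. Wherever the vote abstains, at least two thirds of the good classifiers abstain. Markov's inequality bounds the mass of these points by $3a/2$. ∎
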